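# Which Assumptions Break the Curse of Multiagency? Equilibrium Learning Is Equivalent to Multi-Task RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Many results that avoid the curse of multiagency assume structure only in the single-agent problem that a player faces once her opponents' policies are fixed. We determine which assumptions of this form suffice for learning a coarse correlated equilibrium (CCE) relative to a policy class $\Pi$.

Let $\mathcal M$ be an arbitrary class of single-agent environments. We prove that equilibria are learnable in all games whose induced environments lie in $\mathcal M$ if and only if *multi-task RL* over $\mathcal M$ is learnable. In multi-task RL, one agent seeks the policy that is best on average over an unknown distribution on $\mathcal M$. The equivalence is quantitative. A multi-task learner using $C\varepsilon^{-p}$ episodes, $p\ge2$, yields a decentralized $m$-player algorithm using $O(mC\varepsilon^{-p}\log(m|\Pi|/\varepsilon))$ episodes. Conversely, every equilibrium algorithm needs either as many episodes as multi-task RL or $e^{\Omega(\varepsilon^2m)}$ episodes.

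If $\mathcal M$ is closed under reversing rewards, both problems are also equivalent to evaluating all policies of $\Pi$ in a single environment. Wang, Liu, Bai and Jin (2023) used all-policy evaluation as a subroutine for learning equilibria. Under every such assumption, its feasibility is necessary.

## 1 Introduction

In multi-agent reinforcement learning (MARL), the number of joint actions is exponential in the number of players. An algorithm that models the whole game inherits this growth, which is known as the *curse of multiagency*. A successful remedy is to model only what each player sees: fix her opponents' policies, and assume that the resulting single-agent problem is tabular, linear, or of low Bellman-Eluder dimension. We call such assumptions *decentralized*.

Wang, Liu, Bai and Jin (2023) proved a very general result of this kind. Their algorithm DOPMD learns a CCE relative to a policy class $\Pi$. It repeatedly freezes the opponents and calls a subroutine, APE, that estimates the value of *every* policy in $\Pi$. To make this possible, they impose completeness and bounded Bellman-Eluder dimension for the Bellman operators of all policies, whereas single-agent RL needs these conditions only for the optimality operator (Jin, Liu and Miryoosefi, 2021).

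Evaluating every policy appears to be far more than an equilibrium requires, since the definition of a CCE involves only the best deviation. This leads to the following question.

> **Is all-policy evaluation necessary? More generally, which single-agent problem must be tractable for a decentralized assumption to break the curse of multiagency?**

We answer both parts for an arbitrary class $\mathcal M$ of induced environments.

- **Multi-task RL is sufficient** (Section 3). We convert any multi-task learner for $\mathcal M$ into a decentralized equilibrium algorithm. The overhead is about $m\log|\Pi|$, and rates $\varepsilon^{-p}$ with $p\ge2$ are preserved. The bound involves no value class, model class or convexity assumption.

- **Multi-task RL is necessary** (Section 4). Any algorithm, even a centralized one, needs as many episodes as multi-task RL unless it uses $e^{\Omega(\varepsilon^2m)}$ episodes. Up to polynomial factors, the full difficulty also appears against a single opponent with $O(\varepsilon^{-2}\log|\Pi|)$ policies.

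- **All-policy evaluation is necessary under symmetric assumptions** (Section 5). If $\mathcal M$ is closed under $r\mapsto1-r$, a multi-task learner can evaluate all policies with logarithmic overhead. For these classes, the curse can be broken exactly when all-policy evaluation is feasible.

- **Examples** (Section 6). The reduction gives equilibrium learning under low Bellman rank without completeness. We also show that the standard single-agent assumptions do not suffice, that symmetry cannot be dropped from the third result, and that the dependence on $\log|\Pi|$ is unavoidable.

All results concern sample complexity. Our algorithm is not computationally efficient.

### 1.1 Related work

**Decentralized MARL.** The curse was first broken in tabular games (Jin, Liu, Wang and Yu, 2021; Song, Mei and Bai, 2021). Linear models were treated by Wang et al. (2023), Cui, Zhang and Du (2023), Dai, Cui and Du (2024) and Fan et al. (2024), and their robust variants by Gai and Shi (2026). Mirror descent over a policy class appears in Liu, Wang and Jin (2022) and Zhan, Lee and Yang (2022). Chen, Mei and Bai (2022) obtain equilibria from all-policy estimation of a centralized model. These works give sufficient conditions. To our knowledge, no necessary and sufficient condition on the induced environments was known.

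**General complexity measures.** The closest work is Foster, Foster, Golowich and Rakhlin (2023). They bound the complexity of equilibrium learning from above and below by a multi-agent Decision-Estimation Coefficient, and give a sufficient condition for avoiding the curse in terms of the convex hull of the model class. They build on Foster, Rakhlin, Sekhari and Sridharan (2022), who show that the convex hull governs adversarial decision making.

An adversarial learner meets each environment once. In self-play the opponents can be held fixed, so an environment can be revisited, and this can save exponentially many episodes (Proposition 10(b)). Our characterization accounts for revisits. It compares two sample complexities directly, without an intermediate complexity measure.

**Multi-task RL and optimization oracles.** Maximizing average value over sampled environments is a standard model of generalization in RL (Malik, Li and Ravikumar, 2021; Ye, Chen, Wang and Du, 2023). Hazan and Koren (2016) show that solving $N\times N$ games with best-response oracles takes $\tilde\Omega(\sqrt N)$ time. Our reduction is statistical, and it uses the experiments that a learner performs as well as the policy that it returns.

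**Techniques.** We borrow two tools. The first is exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021), with the Hellinger analysis of Foster et al. (2022). The second is a direct-sum inequality from communication complexity (Bar-Yossef, Jayram, Kumar and Sivakumar, 2004; Jayram, 2009), which Braverman et al. (2016) applied to distributed estimation. We treat the tasks as the parties of a protocol, and we prove the versions of both tools that we need.

## 2 Preliminaries

**Environments.** Fix a finite set $\mathcal X$ of executable policies, a policy class $\Pi\subseteq\mathcal X$ with $N=|\Pi|\ge2$, a finite observation set $\mathcal Y$, and a return function $R:\mathcal Y\to[0,1]$. An *environment* is a map $M:\mathcal X\to\Delta(\mathcal Y)$. An episode with policy $x$ yields a fresh observation $o\sim M(x)$, and $V^M(x)=\mathbb E[R(o)]$.

For an MDP, $o$ is the trajectory and $R(o)$ is its normalized total reward. None of our bounds depends on $|\mathcal X|$ or $|\mathcal Y|$.

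A *class* $\mathcal M$ is any set of environments. A *task distribution* $\mu$ is a finitely supported distribution on $\mathcal M$, and $V^\mu=\mathbb E_{M\sim\mu}V^M$.

**Games.** In an $m$-player game, player $i$ has her own $(\mathcal X_i,\Pi_i,\mathcal Y_i,R_i)$. Executing a profile $x$ yields observations $(o_1,\dots,o_m)$, which may be correlated. The law of $o_i$, viewed as a function of $x_i$, is the *induced environment* $M_i^{x_{-i}}$. We write $V_i(x)$ for its value at $x_i$.

The game has *type* $(\mathcal M_1,\dots,\mathcal M_m)$ if $M_i^{\pi_{-i}}\in\mathcal M_i$ for all $i$ and all $\pi_{-i}\in\prod_{j\ne i}\Pi_j$. It has type $\mathcal M$ if every $\mathcal M_i$ equals $\mathcal M$. The learner knows the type, and the map $\pi_{-i}\mapsto M_i^{\pi_{-i}}$ is otherwise arbitrary. For instance, the assumptions behind DOPMD say that $\mathcal M_i$ consists of the MDPs for which a given function class is $\Pi_i$-complete and has low Bellman-Eluder dimension.

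**Coarse correlated equilibrium.** We use the policy-class notion of Wang et al. (2023). For $\Lambda\in\Delta(\prod_i\Pi_i)$, let

$$
\mathrm{Gap}(\Lambda)=\max_{i}\max_{\pi_i'\in\Pi_i}\Big(\mathbb E_{\pi\sim\Lambda}\big[V_i(\pi_i',\pi_{-i})-V_i(\pi)\big]\Big)_+ .
$$

When each $\Pi_i$ contains all pure strategies of player $i$, this is the usual CCE gap.

### 2.1 Three learning problems

Each quantity below is the least number of episodes with which a randomized algorithm can meet the stated guarantee.

- **Equilibrium learning, $\mathsf{EQ}_m(\mathcal M,\varepsilon)$.** In every $m$-player game of type $\mathcal M$, output $\Lambda$ with $\mathbb E\,\mathrm{Gap}(\Lambda)\le\varepsilon$. The algorithm controls all players and sees all observations.

- **Multi-task RL, $\mathsf{MT}(\mathcal M,\varepsilon)$.** Hidden tasks $M_1,M_2,\dots$ are drawn independently from an unknown $\mu$. In each episode the learner selects an index $j$, new or old, and a policy $x$, and observes $o\sim M_j(x)$. For every $\mu$, it must output $\hat\pi\in\Pi$ with $\mathbb E[\max_{\pi\in\Pi}V^\mu(\pi)-V^\mu(\hat\pi)]\le\varepsilon$.

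- **All-policy evaluation, $\mathsf{APE}(\mathcal M,\varepsilon)$.** In every single $M\in\mathcal M$, output $\hat v$ with $\mathbb E\max_{\pi\in\Pi}|\hat v(\pi)-V^M(\pi)|\le\varepsilon$.

We omit $\mathcal M$ when it is clear. Our upper bounds use the multi-task learner at several accuracies, through the quantity

$$
\overline{\mathsf{MT}}(\varepsilon)=\varepsilon^{-2}+\sum_{k\ge0}2^k\,\mathsf{MT}(2^k\varepsilon).
$$

Since $\mathsf{MT}$ is nonincreasing and vanishes on $[1,\infty)$, we always have $\overline{\mathsf{MT}}(\varepsilon)\le\varepsilon^{-2}+2\mathsf{MT}(\varepsilon)/\varepsilon$. If $\mathsf{MT}(\alpha)\le C\alpha^{-p}$ for all $\alpha$, where $C\ge1$ and $p\ge2$, then $\overline{\mathsf{MT}}(\varepsilon)\le3C\varepsilon^{-p}$ for $\varepsilon\le1$.

## 3 Equilibria from multi-task learners: meta-algorithm and guarantees

A multi-task learner expects independent tasks and may move back and forth among them. During self-play, a player instead meets a sequence of environments that depend on her past behavior. We bridge the two settings with a meta-algorithm for general losses, which we use again in Section 5.

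**Setting.** Let $\Theta$ be a finite set of labels and $\mathcal D$ a finite set of decisions, with losses $\ell_\theta(d,M)\in[-1,1]$. Write $\ell_\theta(d,\mu)=\mathbb E_{M\sim\mu}\ell_\theta(d,M)$. In each round, the learner makes a decision and then runs some episodes in that round's environment. The goal is a small average loss for every label.

A *test of length $n$* is a randomized procedure that runs at most $n$ episodes in the multi-task protocol and then accepts or rejects. It *separates* $\mu$ from $\bar\mu$ if its acceptance probabilities under the two task distributions differ by at least $1/2$.

**Condition 1 (Testable losses).** Let $\varepsilon\in(0,1)$, and let $k$ range over the integers $k\ge0$ with $2^k\varepsilon<1$. There are powers of two $n_k$ and a number $W\ge\sum_k2^kn_k$ such that the following holds. For every $\bar\mu$ there is a decision $d$ and, for each $k$, a single test of length $n_k$ that separates from $\bar\mu$ every $\mu$ with $\max_\theta\ell_\theta(d,\mu)>2^k\varepsilon$.

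**Algorithm.** Set $\kappa=1/(256W)$. Add a dummy label $0$ with $\ell_0\equiv0$, and let $\Theta_0=\Theta\cup\{0\}$.

Fix a finite set $\mathcal Q$ of strictly positive distributions on $\Theta_0$ such that every $\nu\in\Delta(\Theta_0)$ satisfies $(1-\kappa)\nu\le q$ coordinatewise for some $q\in\mathcal Q$. Such a set exists by compactness, because the open sets $\{\nu:(1-\kappa)\nu<q\}$ cover the simplex.

A *probe* $e$ is a deterministic adaptive rule that runs at most $W$ episodes in one environment. Its outcome $z$ is the sequence of observations, which has length $|z|$ and law $P^e_M$. A *plan* $(d,e,u)$ consists of a decision, a probe, and a map $z\mapsto u_z\in\mathcal Q$. There are finitely many plans. For $q\in\Delta(\Theta_0)$, define

$$
\Psi_q(d,e,u;\theta,M)=\frac\kappa\varepsilon\,\ell_\theta(d,M)+\mathbb E_{z\sim P^e_M}\left[\kappa|z|+\sqrt{\frac{q(\theta)}{u_z(\theta)}}\right]. \tag{1}
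$$

The three terms charge for loss, for episodes, and for moving weight away from $\theta$. Let $\sigma_q$ be a distribution on plans that minimizes $\sup_{\theta\in\Theta_0,\,M\in\mathcal M}\mathbb E_{\sigma}\Psi_q$.

> **Algorithm 1 (Probe and Reweight).** Let $q_1$ be uniform on $\Theta_0$. For $t=1,\dots,T$:
> 1. Draw $(d_t,e_t,u^t)\sim\sigma_{q_t}$ and commit to the decision $d_t$.
> 2. Run $e_t$ in the environment $M_t$ and observe $z_t$.
> 3. Set $q_{t+1}=u^t_{z_t}$.

**Guarantee.** Let $\mathbb E_t$ denote expectation conditional on everything before round $t$. The environment $M_t\in\mathcal M$ may be random and may depend on the past. We require only that, given the past, it is independent of the plan drawn in round $t$.

**Theorem 2 (Meta-guarantee).** *Assume Condition 1, and let $T\ge512\,W\log(2|\Theta_0|/\delta)$. With probability at least $1-\delta$,*

$$
\max_{\theta\in\Theta}\frac1T\sum_{t=1}^T\mathbb E_t\,\ell_\theta(d_t,M_t)\le4\varepsilon
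\qquad\text{and}\qquad
\sum_{t=1}^T|z_t|\le9T .
$$

**Overview of techniques.** By the minimax theorem, it suffices to control (1) against a known prior on $(\theta,M)$. Choose the decision that Condition 1 assigns to the marginal law $\bar\mu$ of $M$. If it has large loss for $\theta$, then a test distinguishes the law of $M$ given $\theta$ from $\bar\mu$.

That test uses up to $n$ tasks, and we have only one. We place the real environment in a random position and simulate the others from $\bar\mu$. The direct-sum inequality shows that this retains an $\Omega(1/n)$ share of the information, at an expected cost of at most one episode. Thus any excess loss is paid for by information about $\theta$, of which there is at most $\log|\Theta_0|$.

The dummy label controls the number of episodes. It forces the algorithm to treat unexpectedly long probes as information too. The proof is in Appendix B.

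### 3.1 Instantiation for games

Player $i$ runs Algorithm 1 with $\Theta=\mathcal D=\Pi_i$ and $\ell_\theta(\pi,M)=V^M(\theta)-V^M(\pi)$. In each round, all players first draw their plans independently. They then run their probes in turn, while everyone else executes the policy she committed to. With $p_i^t$ denoting the conditional law of player $i$'s decision in round $t$, the output is

$$
\bar\Lambda=\frac1T\sum_{t=1}^Tp_1^t\times\dots\times p_m^t .
$$

**Theorem 3 (Multi-task RL is sufficient).** *Let $\varepsilon,\delta\in(0,1)$ and $N=\max_i|\Pi_i|$. With suitable parameters, in every game of type $(\mathcal M_1,\dots,\mathcal M_m)$ and with probability at least $1-\delta$, this algorithm achieves $\mathrm{Gap}(\bar\Lambda)\le\varepsilon$ using*

$$
O\Big(m\cdot\max_i\overline{\mathsf{MT}}(\mathcal M_i,\varepsilon/32)\cdot\log(mN/\delta)\Big)
$$

*episodes. In particular, $\mathsf{EQ}_m(\varepsilon)=O\big(m\,\overline{\mathsf{MT}}(\varepsilon/64)\log(mN/\varepsilon)\big)$.*

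**Decentralized execution.** Once the parameters are agreed, each player uses only her own class and observations. During learning, the players communicate only to pass the turn at the end of a probe. Executing $\bar\Lambda$ requires a shared random index $t$.

## 4 Multi-task RL is necessary

### 4.1 Many players

The algorithm may choose which equilibrium to find, so it might hope to avoid profiles at which some player faces a hard mixture of environments. With many players this is impossible.

**Theorem 4 (Lower bound).** *For every class $\mathcal M$, every $m\ge2$ and every $\varepsilon\in(0,1)$,*

$$
\mathsf{EQ}_m(\varepsilon)\ \ge\ \min\big\{\mathsf{MT}(2\varepsilon),\ e^{\varepsilon^2m/16}-2\big\}.
$$

Suppose, for example, that $\mathsf{MT}(\alpha)$ has order $C\alpha^{-p}$ with $p\ge2$. Once $m\gtrsim\varepsilon^{-2}\log(C\varepsilon^{-p})$, Theorems 3 and 4 determine $\mathsf{EQ}_m(\varepsilon)$ up to a factor $O(m\log(mN/\varepsilon))$. If instead multi-task RL is very hard, Theorem 4 exhibits the exponential dependence on $m$.

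In the hard game, each profile of opponents gives player $i$ an independent task from her own distribution $\mu_i$. The algorithm can search for a profile at which the sampled tasks happen to suit the players. However, changing one policy redraws the tasks of all other players. We show in Appendix C.1 that $n$ adaptive episodes give the algorithm at most $(n+1)^2$ profiles to choose from.

**Realization as a Markov game.** If $\mathcal M$ consists of MDPs on common state and action sets, the hard game is a Markov game with the same horizon. The state has one component per player. At every step, player $i$ announces some $x_i\in\mathcal X$ and takes an MDP action. Her component and reward then follow that step of $M_i^{x_{-i}}$.

We identify $x\in\mathcal X$ with the policy that always announces $x$ and follows $x$ on the player's own component. Against fixed opponents, that component is exactly an MDP from $\mathcal M$. Theorem 4 applies to algorithms that execute such policies and output a mixture over $\Pi^m$.

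### 4.2 Two players

Let $B(\varepsilon)=\lceil2\log(2N)/\varepsilon^2\rceil$. A *selector game* is given by unknown environments $M_1,\dots,M_B\in\mathcal M$ and a known vector $c\in[0,1]^B$. Player 1 chooses a policy $x$, player 2 chooses an index $b\in[B]$, and both observe $o\sim M_b(x)$. Their returns are $R(o)$ and $(1+c_b-R(o))/2$.

This game is strategically equivalent to a zero-sum game, since player 1 cannot influence $c_b$. Let $\mathsf{SEL}(\mathcal M,\varepsilon)$ be the number of episodes needed to reach expected gap $\varepsilon$ in all selector games with $B=B(\varepsilon)$.

**Theorem 5 (One small opponent suffices).** *For every class $\mathcal M$ and every $\varepsilon\in(0,1)$,*

$$
\mathsf{MT}(5\varepsilon)\le\lceil B(\varepsilon)/\varepsilon^2\rceil\cdot\mathsf{SEL}(\varepsilon).
$$

Together with Theorem 3, an algorithm for these two-player games yields an algorithm for general-sum games with any number of players.

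## 5 All-policy evaluation is necessary under symmetry

**Definition 6 (Symmetric class).** A class $\mathcal M$ is *symmetric* if there is a map $o\mapsto o^-$ on $\mathcal Y$ with $R(o^-)=1-R(o)$ such that, for every $M\in\mathcal M$, the environment $M^-$ that outputs $o^-$ in place of $o$ also lies in $\mathcal M$.

For MDPs, $M^-$ is obtained by replacing each reward $r$ with $1-r$. Every assumption on the transitions alone is symmetric. So are the assumptions behind DOPMD, provided that the function class is closed under $f_h\mapsto(H-h+1)-f_h$.

**Theorem 7 (Multi-task RL and all-policy evaluation).** *Let $\varepsilon\in(0,1)$. Every class satisfies $\mathsf{MT}(3\varepsilon)\le B(\varepsilon)\,\mathsf{APE}(\varepsilon)$. Every symmetric class also satisfies*

$$
\mathsf{APE}(\varepsilon)=O\big(\overline{\mathsf{MT}}(\varepsilon/256)\,\log(N/\varepsilon)\big).
$$

To prove the second bound, we mix the real tasks with reversed tasks drawn from the current belief. The best policy for this mixture is the one whose value the belief underestimates most. This supplies the tests in Condition 1, with value predictions as decisions. The cost does not depend on the number of possible value functions.

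**Corollary 8 (Characterization).** *Consider a sequence of classes $\mathcal M^{(k)}$ with $\log|\Pi^{(k)}|\le\mathrm{poly}(k)$. The following are equivalent:*

1. $\mathsf{EQ}_m(\mathcal M^{(k)},\varepsilon)\le\mathrm{poly}(k,m,1/\varepsilon)$;
2. $\mathsf{MT}(\mathcal M^{(k)},\varepsilon)\le\mathrm{poly}(k,1/\varepsilon)$;
3. $\mathsf{SEL}(\mathcal M^{(k)},\varepsilon)\le\mathrm{poly}(k,1/\varepsilon)$.

*If the classes are symmetric, these are also equivalent to $\mathsf{APE}(\mathcal M^{(k)},\varepsilon)\le\mathrm{poly}(k,1/\varepsilon)$.*

## 6 Examples

A sample of tasks can be viewed as a single MDP, namely their disjoint union. Hence a single-agent guarantee for learning over $\Pi$ transfers to games whenever its hypotheses survive disjoint unions. The following instance needs no completeness assumption.

**Proposition 9 (Low Bellman rank without completeness).** *Let $\mathcal M$ consist of MDPs with horizon $H$, $A$ actions, and nonnegative rewards of total at most $1$. Let $\mathcal X$ be the set of deterministic Markov policies. Suppose that a finite class $\mathcal G$ of $[0,1]$-valued functions contains the state-value function of every $\pi\in\Pi$ in every $M\in\mathcal M$. Suppose also that, for all $M\in\mathcal M$, $h\in[H]$, $\pi,\pi'\in\Pi$ and $g\in\mathcal G$,*

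$$
\mathbb E^M\big[g_h(s_h)-r_h-g_{h+1}(s_{h+1})\,\big|\,a_{1:h-1}\sim\pi',\ a_h\sim\pi\big]=\langle\psi^M_h(\pi'),\xi^M_h(\pi,g)\rangle,
$$

*where $g_{H+1}=0$ and the vectors lie in $\mathbb R^{d_0}$, with $\|\psi_h^M\|_2\le1$ and $\|\xi_h^M\|_2\le\zeta$ for some $\zeta\ge1$. Then*

$$
\mathsf{EQ}_m(\varepsilon)\le m\log(2m)\cdot\mathrm{poly}\big(d_0,H,A,\log(N|\mathcal G|\zeta),1/\varepsilon\big).
$$

The next examples mark the limits of the characterization.

**Proposition 10 (Separations).**

*(a) The standard single-agent assumptions do not suffice. For each $H\ge2$, there is a family of deterministic two-player Markov games with horizon $H$ and at most three actions per player, with the following properties. Each player has a known class of at most nine functions that is complete for the Bellman optimality operator against every deterministic Markov opponent. Yet reaching expected gap $1/8$ requires at least $3^{H-1}/4-1$ episodes, even if only open-loop deviations are allowed.*

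*(b) Symmetry cannot be dropped, and revisiting tasks matters. For each $k\ge2$, there is a class with $\log N=O(k)$ and $\mathsf{MT}(\varepsilon)=O(k^2/\varepsilon^2)$, but $\mathsf{APE}(1/4)\ge2^k-1$. A multi-task learner for this class that uses each task only once needs $\Omega(2^k)$ episodes for accuracy $1/4$.*

*(c) The dependence on $\log N$ is necessary. For each $k$, there is a class with $N=2^k$ and $\mathsf{MT}(\varepsilon)=O(\varepsilon^{-2})$, but $\mathsf{EQ}_2(1/4)\ge k/6-1$.*

For the class in (b), all-policy evaluation takes exponentially many episodes. By online-to-batch conversion, so does adversarial bandit learning. Theorem 3 nevertheless learns equilibria from polynomially many episodes.

## 7 Conclusion

A decentralized assumption breaks the curse of multiagency for policy-class CCEs exactly when it makes multi-task RL tractable. For symmetric assumptions, this happens exactly when all-policy evaluation is tractable.

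Three questions remain: (1) which property of $\mathcal M$ determines whether the factor $m$ in Theorem 3 is needed; (2) when the distributions $\sigma_q$ can be computed efficiently; and (3) whether there is a similar characterization for unrestricted deviations in large Markov games, where $\log|\Pi|$ is prohibitive.

## Appendix A. Technical tools

### A.1 Minimax and sampling

We use the following form of the minimax theorem. If $I$ is finite, $J$ is arbitrary and $F:I\times J\to\mathbb R$ is bounded, then

$$
\min_{\sigma\in\Delta(I)}\sup_{j\in J}\mathbb E_{i\sim\sigma}F(i,j)=\sup_\nu\min_{i\in I}\mathbb E_{j\sim\nu}F(i,j),
$$

where $\nu$ ranges over finitely supported distributions on $J$.

We also use the sub-Gaussian maximal inequality: if $\mathbb Ee^{\lambda Y_j}\le e^{v\lambda^2/2}$ for all $\lambda$ and all $j\in[L]$, then $\mathbb E\max_jY_j\le\sqrt{2v\log L}$. With Hoeffding's lemma, it shows that $B=B(\varepsilon)$ independent tasks from $\mu$ satisfy

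$$
\mathbb E\max_{\pi\in\Pi}\Big|\frac1B\sum_{b=1}^BV^{M_b}(\pi)-V^\mu(\pi)\Big|\le\sqrt{\frac{\log(2N)}{2B}}\le\frac\varepsilon2. \tag{2}
$$

Thus replacing $V^\mu$ by the sample average adds at most $\varepsilon$ to the expected suboptimality of any output.

### A.2 Hellinger distance

Write

$$
D(P,Q)=\|\sqrt P-\sqrt Q\|_2^2=2-2\sum_\omega\sqrt{P(\omega)Q(\omega)}.
$$

This quantity is jointly convex, does not increase under data processing, and is at least the squared total variation distance.

**Lemma 11.** *Let $(\theta,z)$ be random variables on a finite set. Let $P$ be the law of $z$, let $P_\theta$ be its law given $\theta$, and let $\nu_z$ be the law of $\theta$ given $z$. For every distribution $q$ on the labels,*

$$
\mathbb E\sqrt{q(\theta)/\nu_z(\theta)}\le1-\tfrac18\,\mathbb E_\theta D(P_\theta,P).
$$

*Proof.* The left side equals $\mathbb E_z\sum_\theta\sqrt{q(\theta)\nu_z(\theta)}=1-\frac12\mathbb E_zD(q,\nu_z)$.

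Let $\nu=\mathbb E_z\nu_z$. Both $\mathbb E_\theta D(P_\theta,P)$ and $\mathbb E_zD(\nu_z,\nu)$ equal the value of $D$ between the joint law and the product of its marginals. By the triangle inequality and then convexity,

$$
\mathbb E_zD(\nu_z,\nu)\le2\,\mathbb E_zD(\nu_z,q)+2D(q,\nu)\le4\,\mathbb E_zD(\nu_z,q).\qquad\blacksquare
$$

## Appendix B. Proofs for Section 3

### B.1 From a test on many tasks to a probe of one

Write $P^e_\mu=\mathbb E_{M\sim\mu}P^e_M$. The first half of the next proof is the argument of Jayram (2009).

**Lemma 12.** *Fix $\bar\mu$ and a test of length $n$, where $n$ is a power of two. There is a distribution $\rho$ on probes with at most $n$ episodes such that*

$$
\mathbb E_{e\sim\rho}\,\mathbb E_{z\sim P^e_{\bar\mu}}|z|\le1,
\qquad
\mathbb E_{e\sim\rho}\,D(P^e_\mu,P^e_{\bar\mu})\ge\frac1{16n}
$$

*for every $\mu$ that the test separates from $\bar\mu$.*

*Proof.* Number the tasks in order of first use, so that the test uses only tasks $1,\dots,n$. Let $\omega$ be its record, which lists all indices, policies and observations, together with the verdict. For $S\subseteq[n]$, let $Q_S$ be the law of $\omega$ when the tasks in $S$ are drawn from $\mu$ and the others from $\bar\mu$, all independently. Then

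$$
Q_S(\omega)=w(\omega)\prod_{j\in S}\lambda_j(\omega)\prod_{j\notin S}\bar\lambda_j(\omega).
$$

Here $w(\omega)$ is the product of the probabilities of the test's own choices. The factor $\lambda_j(\omega)$ is the $\mu$-average of the likelihood of the observations on task $j$, and $\bar\lambda_j(\omega)$ is the $\bar\mu$-average. For disjoint $S,S'$, it follows that $Q_SQ_{S'}=Q_\emptyset Q_{S\cup S'}$ pointwise. Hence

$$
D(Q_S,Q_{S'})=D(Q_\emptyset,Q_{S\cup S'}). \tag{3}
$$

Let $a_s$ be the average of $D(Q_\emptyset,Q_S)$ over sets of size $s$. For a power of two $s<n$, partition $[n]$ uniformly at random into $r=n/s$ blocks $S_1,\dots,S_r$ of size $s$. Put $v_j=\sqrt{Q_{S_j}}-\sqrt{Q_\emptyset}$. Any $r$ vectors satisfy

$$
\sum_{j<j'}\|v_j-v_{j'}\|_2^2\le r\sum_j\|v_j\|_2^2 .
$$

Taking expectations and using (3) gives $\binom r2a_{2s}\le r^2a_s$, that is, $a_s\ge\frac12(1-1/r)a_{2s}$. Separation gives $a_n\ge1/4$. Therefore

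$$
a_1\ge\frac{a_n}n\prod_{l\ge1}(1-2^{-l})\ge\frac{a_n}{4n}\ge\frac1{16n}.
$$

We now construct $\rho$. Draw a seed consisting of a uniform index $J\in[n]$, the test's coins, independent tasks from $\bar\mu$ for all positions other than $J$, and the coins that generate their observations. Given the seed, the test's interaction with position $J$ is a deterministic probe $e$. Its law $\rho$ does not depend on $\mu$.

The pair $(J,\omega)$ is a function of the seed and the probe's outcome. By data processing,

$$
\mathbb E_{e\sim\rho}D(P^e_\mu,P^e_{\bar\mu})\ge\frac1n\sum_{j=1}^nD(Q_{\{j\}},Q_\emptyset)=a_1 .
$$

Finally, when the real task is drawn from $\bar\mu$, the index $J$ is independent of $\omega$. Position $J$ then receives at most $n/n=1$ episode in expectation. $\blacksquare$

### B.2 One round

**Lemma 13.** *Under Condition 1, we have $\mathbb E_{\sigma_q}\Psi_q(\,\cdot\,;\theta,M)\le1+3\kappa$ for all $q\in\Delta(\Theta_0)$, $\theta\in\Theta_0$ and $M\in\mathcal M$.*

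*Proof.* By the minimax theorem, it suffices to fix a finitely supported prior on $(\theta,M)$ and exhibit a random plan whose expected value is at most $1+3\kappa$.

Let $\bar\mu$ be the marginal law of $M$, and let $\mu_\theta$ be its law given $\theta$. Take the decision $d$ and the tests that Condition 1 assigns to $\bar\mu$. Let $\rho_k$ be the distribution that Lemma 12 gives for the $k$-th test. Draw $e$ from $\rho_k$ with probability $2^kn_k/W$, and use the empty probe with the remaining probability. Put

$$
I_\theta=\mathbb E_eD(P^e_{\mu_\theta},P^e_{\bar\mu}).
$$

We bound the three terms of (1).

*Loss.* Let $\Delta=\ell_\theta(d,\mu_\theta)$. If $\Delta>\varepsilon$, then $2^k\varepsilon<\Delta\le2^{k+1}\varepsilon$ for some admissible $k$. The $k$-th test separates $\mu_\theta$ from $\bar\mu$, so

$$
I_\theta\ge\frac{2^kn_k}W\cdot\frac1{16n_k}\ge\frac{\Delta}{32\,\varepsilon W}=\frac{8\kappa\Delta}{\varepsilon}.
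$$

In all cases, therefore, $\kappa\Delta/\varepsilon\le\kappa+I_\theta/8$. The first term has expectation at most $\kappa+\mathbb E_\theta I_\theta/8$.

*Episodes.* The environment has law $\bar\mu$. By Lemma 12, the second term has expectation at most $\kappa$.

*Weights.* For each probe $e$ and outcome $z$ of positive probability, let $\nu_z$ be the posterior of $\theta$. Choose $u_z\in\mathcal Q$ with $u_z\ge(1-\kappa)\nu_z$, and choose $u_z$ arbitrarily for other outcomes. By Lemma 11 and the inequality $(1-\kappa)^{-1/2}\le1+\kappa$, the third term has expectation at most

$$
(1+\kappa)\big(1-\mathbb E_\theta I_\theta/8\big)\le1+\kappa-\mathbb E_\theta I_\theta/8 .
$$

Adding the three bounds proves the lemma. $\blacksquare$

### B.3 Proof of Theorem 2

Let $L_t(\theta)=\mathbb E_t\ell_\theta(d_t,M_t)$ and $C_t=\mathbb E_t|z_t|$. Define

$$
G_t(\theta)=\kappa\big(L_t(\theta)/\varepsilon+C_t-3\big).
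$$

Since the plan and $M_t$ are conditionally independent, Lemma 13 gives

$$
\mathbb E_t\sqrt{q_t(\theta)/q_{t+1}(\theta)}\le1-G_t(\theta)\le e^{-G_t(\theta)} .
$$

Thus $\sqrt{q_1(\theta)/q_{t+1}(\theta)}\,\exp\big(\sum_{s\le t}G_s(\theta)\big)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ its final value is at most $2|\Theta_0|/\delta$ for every $\theta\in\Theta_0$.

We have $q_1(\theta)/q_{T+1}(\theta)\ge1/|\Theta_0|$. On this event, therefore, $\sum_tG_t(\theta)\le2\log(2|\Theta_0|/\delta)\le\kappa T$. Equivalently,

$$
\frac1\varepsilon\sum_{t=1}^TL_t(\theta)+\sum_{t=1}^TC_t\le4T\qquad\text{for all }\theta\in\Theta_0 .
$$

Since $C_t\ge0$, this proves the loss bound. Taking $\theta=0$ gives $\sum_tC_t\le4T$.

Finally, $|z_t|/W\in[0,1]$, and $e^x\le1+2x$ on $[0,1]$. Hence $\exp\big(\sum_{s\le t}(|z_s|-2C_s)/W\big)$ is also a supermartingale. Outside a further event of probability $\delta/2$,

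$$
\sum_t|z_t|\le8T+W\log(2/\delta)\le9T.\qquad\blacksquare
$$

### B.4 Proof of Theorem 3

Fix a player. We verify Condition 1 with accuracy parameter $\varepsilon/4$.

Given $\bar\mu$, choose the decision $\bar\pi\in\arg\max_{\pi\in\Pi}V^{\bar\mu}(\pi)$. The test at scale $\alpha=2^k\varepsilon/4$ first runs a multi-task learner with accuracy $\alpha/8$, obtaining $\hat\pi$. It then runs each of $\hat\pi$ and $\bar\pi$ for $\lceil64/\alpha^2\rceil$ episodes, using a fresh task every time. It accepts if the mean return of $\hat\pi$ exceeds that of $\bar\pi$ by more than $\alpha/4$.

Given $\hat\pi$, the difference of the two means has variance at most $\alpha^2/128$. By Chebyshev's inequality, its error is less than $\alpha/4$ with probability at least $7/8$.

Under $\bar\mu$, the true difference is nonpositive, so the test accepts with probability at most $1/8$.

Now suppose that $\max_\theta\ell_\theta(\bar\pi,\mu)>\alpha$. By Markov's inequality, $\hat\pi$ is $\alpha/2$-optimal for $\mu$ with probability at least $3/4$. In that case the true difference exceeds $\alpha/2$. The test therefore accepts with probability at least $21/32>1/8+1/2$.

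Rounding the test lengths up to powers of two, Condition 1 holds for all players with a common

$$
W=O\big(\max_i\overline{\mathsf{MT}}(\mathcal M_i,\varepsilon/32)\big).
$$

In round $t$, player $i$ probes $M_i^{\pi^t_{-i}}\in\mathcal M_i$. Given the past, this environment is independent of her plan, and

$$
\mathbb E_t\,\ell_\theta\big(\pi_i^t,M_i^{\pi_{-i}^t}\big)=\mathbb E_{\pi\sim p_1^t\times\dots\times p_m^t}\big[V_i(\theta,\pi_{-i})-V_i(\pi)\big].
$$

Apply Theorem 2 to each player with confidence parameter $\delta/m$ and a common $T=O(W\log(mN/\delta))$. With probability at least $1-\delta$, we get $\mathrm{Gap}(\bar\Lambda)\le\varepsilon$ using at most $9mT$ episodes.

For the bound on $\mathsf{EQ}_m$, take both the accuracy and the failure probability to be $\varepsilon/2$. Stop with an arbitrary output if more than $9mT$ episodes are requested. $\blacksquare$

## Appendix C. Proofs for Section 4

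### C.1 Proof of Theorem 4

Suppose that an algorithm achieves expected gap $\varepsilon$ with $n<\mathsf{MT}(2\varepsilon)$ episodes. We show that $n>e^{\varepsilon^2m/16}-2$.

**The random game.** There are finitely many deterministic $n$-episode learners on tasks $1,\dots,n$. By the minimax theorem, there is a finitely supported prior $\mathcal P$ on task distributions under which every $n$-episode learner has expected suboptimality greater than $2\varepsilon$.

Draw $\mu_1,\dots,\mu_m$ independently from $\mathcal P$, and let $\pi_i^\star\in\Pi$ be optimal for $\mu_i$. A *line in direction $i$* is a subset of $\mathcal X^m$ obtained by fixing $x_{-i}$. For every such line, draw $M_i^{x_{-i}}\sim\mu_i$ independently. Given these environments, let the players' observations be independent. This defines a game of type $\mathcal M$.

Let $y_1,\dots,y_n$ be the executed profiles and $\Lambda$ the output. Draw $X\sim\Lambda$, and put $y_{n+1}=X$.

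**Each coordinate solves a multi-task problem.** Fix $i$. A learner with multi-task access to $\mu_i$ can simulate the whole interaction. It draws the other players' distributions and environments itself, and assigns a new task to each newly visited line in direction $i$. It uses $n$ episodes and outputs $X_i$. Hence

$$
\mathbb E\big[V^{\mu_i}(\pi_i^\star)-V^{\mu_i}(X_i)\big]>2\varepsilon .
$$

Define

$$
Z_i(x)=\big[V^{\mu_i}(\pi_i^\star)-V^{\mu_i}(x_i)\big]-\big[V_i(\pi_i^\star,x_{-i})-V_i(x)\big].
$$

The gap of $\Lambda$ is at least the gain from deviating to $\pi_i^\star$. It follows that $\mathbb EZ_i(X)>\varepsilon$ for every $i$, and so

$$
\mathbb E\sum_{i=1}^mZ_i(X)>\varepsilon m. \tag{4}
$$

For fixed $x$ and $\mu_i$, the variable $Z_i(x)$ depends only on the environment of the line through $x$ in direction $i$. It has mean zero and lies in an interval of length $2$.

**Few profiles can be selected.** Call $x$ *critical at time $t$* if at most one line through $x$ meets $\{y_1,\dots,y_{t-1}\}$, while at least two meet $\{y_1,\dots,y_t\}$. All $m\ge2$ lines through $X$ contain $y_{n+1}$. Thus $X$ is critical at some time $t\le n+1$.

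Let $x\ne y_t$ be critical at time $t$. Two distinct lines through $x$ share only the point $x$. So $y_t$ lies on exactly one line through $x$, and some $y_s$ with $s<t$ lies on another. Moreover $y_s\ne x$, since otherwise all lines through $x$ would have been met earlier.

It follows that $y_s$ and $y_t$ differ in exactly two coordinates, and that $x$ is obtained from $y_t$ by copying one of them from $y_s$. Including $y_t$ itself, at most $2t-1$ profiles are critical at time $t$. They are determined by $y_1,\dots,y_t$.

**Concentration.** Order the profiles critical at time $t$ by a fixed rule. For the $j$-th such profile $x$, let $Y_{t,j}$ be the sum of $Z_i(x)$ over the directions $i$ whose line through $x$ misses $\{y_1,\dots,y_{t-1}\}$. For unused indices $j\le2t-1$, set $Y_{t,j}=0$.

Condition on $\mu_1,\dots,\mu_m$ and on the history up to the choice of $y_t$, before its observations. The environments on lines missing $y_1,\dots,y_{t-1}$ are still independent, with their original laws. Hoeffding's lemma therefore gives $\mathbb Ee^{\lambda Y_{t,j}}\le e^{m\lambda^2/2}$.

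There are $\sum_{t=1}^{n+1}(2t-1)=(n+1)^2$ such variables. The one corresponding to $X$ omits at most one term of $\sum_iZ_i(X)$, and that term is at most $2$. Hence

$$
\mathbb E\sum_{i=1}^mZ_i(X)\le2+\mathbb E\max_{t,j}Y_{t,j}\le2+2\sqrt{m\log(n+1)}\le4\sqrt{m\log(n+2)} .
$$

Comparing with (4) gives $\log(n+2)>\varepsilon^2m/16$. $\blacksquare$

### C.2 Proof of Theorem 5

Take $B=B(\varepsilon)$ tasks $M_1,\dots,M_B$ from $\mu$, and let $\bar V$ be their average value function. Let $\pi^\star$ maximize $\bar V$ over $\Pi$, and put $c^\star_b=V^{M_b}(\pi^\star)$. Let $u$ be the uniform distribution on $[B]$, so that $\bar V(\pi^\star)=\langle u,c^\star\rangle$.

For any $c$, the learner can simulate the selector game on these tasks. Let $\Lambda$ be a distribution with gap $g$ in that game. Let $p$ and $y$ be its marginals on $\Pi$ and $[B]$, and let $v=\mathbb E_{(\pi,b)\sim\Lambda}V^{M_b}(\pi)$. The deviations to $\pi^\star$ and to $u$ give

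$$
\langle y,c^\star\rangle-v\le g,
\qquad
\langle u-y,c\rangle-\mathbb E_{\pi\sim p}\bar V(\pi)+v\le2g .
$$

Adding and rearranging,

$$
\bar V(\pi^\star)-\mathbb E_{\pi\sim p}\bar V(\pi)\le3g+\langle y-u,\,c-c^\star\rangle. \tag{5}
$$

Now solve $K=\lceil B/\varepsilon^2\rceil$ selector games in sequence, obtaining marginals $(p^j,y^j)$. Start from $c^1=(1/2,\dots,1/2)$. Let $c^{j+1}$ be the Euclidean projection of $c^j-\eta(y^j-u)$ onto $[0,1]^B$, where $\eta=\frac12\sqrt{B/K}$.

We have $\|y^j-u\|_2\le1$ and $\|c^1-c^\star\|_2^2\le B/4$. The online gradient descent bound (Zinkevich, 2003) gives

$$
\sum_{j=1}^K\langle y^j-u,\,c^j-c^\star\rangle\le\frac B{8\eta}+\frac{\eta K}2=\frac12\sqrt{BK}\le\frac{\varepsilon K}2 .
$$

Output $\hat\pi\sim\frac1K\sum_jp^j$. By (5), its expected suboptimality for $\bar V$ is at most $3\varepsilon+\varepsilon/2$. By (2), its expected suboptimality for $V^\mu$ is at most $5\varepsilon$. $\blacksquare$

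## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 7

For the first bound, evaluate all policies in each of $B(\varepsilon)$ tasks and maximize the average estimate. The estimation error costs at most $2\varepsilon$ in expectation, and sampling costs at most $\varepsilon$ by (2).

For the second bound, put $\varepsilon'=\varepsilon/8$. Let $\mathcal D$ be a finite $\varepsilon'/2$-net of $[0,1]^\Pi$ in the supremum norm. Let $\Theta=\Pi\times\{+1,-1\}$ and

$$
\ell_{(\pi,s)}(d,M)=s\big(V^M(\pi)-d(\pi)\big).
$$

We verify Condition 1 with accuracy parameter $\varepsilon'$.

Given $\bar\mu$, choose $d$ within $\varepsilon'/2$ of $V^{\bar\mu}$. Fix a scale $\alpha=2^k\varepsilon'$, and put $\beta=\alpha/2$. If $\ell_{(\pi,s)}(d,\mu)>\alpha$, then

$$
s\big(V^\mu(\pi)-V^{\bar\mu}(\pi)\big)>\beta. \tag{6}
$$

Write $\mu^{+1}=\mu$, and let $\mu^{-1}$ be the law of $M^-$ for $M\sim\mu$. By symmetry, $\tau_s=\frac12\mu^s+\frac12\bar\mu^{-s}$ is a task distribution on $\mathcal M$. Its value function is

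$$
V^{\tau_s}=\tfrac12+\tfrac s2\big(V^\mu-V^{\bar\mu}\big).
$$

A test that knows $\bar\mu$ and has access to tasks from $\mu$ can simulate tasks from $\tau_s$. It flips one coin per task to choose the source, and reverses observations when required.

The test proceeds as follows. For each sign $s$, it runs a multi-task learner with accuracy $\beta/16$ on $\tau_s$, obtaining $\hat\pi_s$. It estimates $V^\mu(\hat\pi_s)$ from $\lceil64/\beta^2\rceil$ fresh tasks, with one episode each. It accepts if, for some $s$, the estimate differs from $V^{\bar\mu}(\hat\pi_s)$ by more than $\beta/4$.

By Chebyshev's inequality, each estimate has error less than $\beta/4$ with probability at least $15/16$. So when $\mu=\bar\mu$, the test accepts with probability at most $1/8$.

Suppose instead that (6) holds. With probability at least $3/4$, the policy $\hat\pi_s$ is $\beta/4$-optimal for $\tau_s$, and then $s(V^\mu-V^{\bar\mu})(\hat\pi_s)>\beta/2$. The test therefore accepts with probability at least $45/64>1/8+1/2$.

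The test has length $O(\mathsf{MT}(\alpha/32)+\alpha^{-2})$. Thus Condition 1 holds with $W=O(\overline{\mathsf{MT}}(\varepsilon/256))$.

Run Algorithm 1 with $M_t=M$ in every round and $\delta=\varepsilon/2$. Output $\hat v=\frac1T\sum_t\mathbb E_td_t$, which can be computed from $\sigma_{q_1},\dots,\sigma_{q_T}$. If more than $9T$ episodes are requested, stop and output $0$.

By Theorem 2, with probability at least $1-\varepsilon/2$ we have $\max_\pi|\hat v(\pi)-V^M(\pi)|\le4\varepsilon'=\varepsilon/2$. The expected error is therefore at most $\varepsilon$, and $T=O(W\log(N/\varepsilon))$. $\blacksquare$

### D.2 Proof of Corollary 8

Theorem 3 and the bound $\overline{\mathsf{MT}}(\varepsilon)\le\varepsilon^{-2}+2\mathsf{MT}(\varepsilon)/\varepsilon$ show that statement 2 implies statement 1.

They also show that statement 2 implies statement 3. In a selector game, player 2 has only $B$ policies. Trying each of them on fresh tasks solves her multi-task problem to accuracy $\alpha$ with $O(B\log(2B)/\alpha^2)$ episodes.

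Theorem 5 shows that statement 3 implies statement 2.

Assume statement 1, and take $m=\lceil C\varepsilon^{-2}\log(2+k/\varepsilon)\rceil$. For a sufficiently large constant $C$, the quantity $e^{\varepsilon^2m/16}-2$ exceeds the assumed polynomial bound on $\mathsf{EQ}_m(\varepsilon)$. Theorem 4 then gives $\mathsf{MT}(2\varepsilon)\le\mathsf{EQ}_m(\varepsilon)$, which proves statement 2.

The claim about symmetric classes follows from Theorem 7. $\blacksquare$

## Appendix E. Proofs for Section 6

### E.1 Proof of Proposition 9

We use the guarantee for OLIVE (Jiang et al., 2017), in its version for pairs consisting of a policy and a state-value function. Suppose that a class of $L$ such pairs has a Bellman factorization of the displayed form, with rank $d_1$ and norm parameter $\zeta$. Call a pair *valid* if all its average Bellman errors vanish. OLIVE uses

$$
\tilde O\big(d_1^2H^3A\log(L\zeta/\delta)/\alpha^2\big)
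$$

episodes. With probability at least $1-\delta$, it returns a policy from the class whose value is at least that of the best valid pair, minus $\alpha$. It explores with policies from the class, with at most one step replaced by a uniformly random action.

Take $B=B(\alpha)$ tasks. Form the MDP that draws $b\in[B]$ uniformly, records $b$ in the state, and then runs $M_b$. Use the pairs $(\pi,(g^1,\dots,g^B))\in\Pi\times\mathcal G^B$, where the policy ignores $b$ and $g^b$ is used in task $b$.

The Bellman errors of this MDP are averages of those of the tasks. Concatenate the vectors $\psi_h^{M_b}$, concatenate the vectors $\xi_h^{M_b}$, and divide each concatenation by $\sqrt B$. This gives a factorization with rank $Bd_0$ and the same norm bounds. Every $\pi\in\Pi$, paired with its true value functions, is valid.

Taking $\delta=\alpha$ and using (2), we obtain

$$
\mathsf{MT}(3\alpha)=\tilde O\big(B^3d_0^2H^3A\log(N|\mathcal G|\zeta/\alpha)/\alpha^2\big).
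$$

Theorem 3 completes the proof. $\blacksquare$

### E.2 Proof of Proposition 10

**(a)** Player 1 has actions $\{0,1,2\}$, and player 2 has actions $\{0,1\}$. During the first $H-1$ steps, the state lists player 1's previous actions and all rewards are zero. The state at step $H$ is *open* if these actions spell a secret word $w\in\{0,1,2\}^{H-1}$, and *shut* otherwise. The final actions $(a,b)$ give rewards

$$
r_1=\mathbf 1\{a=b\}+\mathbf 1\{a=2\text{ and the state is open}\},\qquad r_2=\mathbf 1\{a\ne b\}.
$$

Against deterministic Markov opponents, each player has at most nine possible reward functions at step $H$. None depends on $w$, and each has maximum $1$ at both final states. Use these functions at step $H$ and the constant $1$ at earlier steps. The resulting class is complete for the optimality operator.

Consider any joint policy, with gap $g$ against open-loop deviations. Player 1 can secure reward $1$ by playing $w$ and then $2$. One of player 2's two final actions secures expected reward at least $1/2$. Also $r_1+r_2\le1+\mathbf 1\{\text{open}\}$. Hence $\Pr(\text{open})\ge1/2-2g$.

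Let $w$ be uniform. Until the open state is reached, the observations are generated without reference to $w$. Treating the output as one further episode, it reaches the open state with probability at most $(n+1)/3^{H-1}$. Expected gap $1/8$ therefore requires $n+1\ge3^{H-1}/4$.

**(b)** We use parities, whose small eluder dimension was observed by Li, Kamath, Foster and Srebro (2022). Let $U=\mathbb F_2^k\setminus\{0\}$ and $\mathcal X=\Pi=U\times\{0,1\}$. An environment is given by $w\in\mathbb F_2^k$ and an arbitrary $f:U\to\{0,1\}$. The observation is the deterministic return

$$
V(a,1)=\mathbf 1\{\langle w,a\rangle=0\},\qquad V(a,0)=f(a)\,V(a,1).
$$

The policy $(a,1)$ dominates $(a,0)$, and $k$ episodes determine $w$. By (2), $\mathsf{MT}(\varepsilon)\le kB(\varepsilon)=O(k^2/\varepsilon^2)$.

Take $w=0$ and a uniformly random $f$. Fewer than $|U|$ episodes leave some value $f(a)$ unseen, so the expected evaluation error is at least $1/2$.

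Finally, choose $a^\star\in U$ uniformly. Let $f\equiv0$, and let each task's $w$ be uniform subject to $\langle w,a^\star\rangle=0$. The policy $(a^\star,1)$ always returns $1$. Every other policy $(a,1)$ returns a fair coin on a fresh task.

If tasks are never reused, the observations do not depend on $a^\star$ until $(a^\star,1)$ is played. The learner thus outputs $(a^\star,1)$ with probability at most $(n+1)/|U|$. Accuracy $1/4$ requires this probability to be at least $1/2$.

**(c)** Let $\mathcal X=\Pi=\{0,1\}^k$. For each nonempty binary word $v$ of length at most $k$, the environment $M_v$ reveals $v$ and gives return $\mathbf 1\{v\text{ is a prefix of }\pi\}$.

The sets $\{v:v\text{ is a prefix of }\pi\}$ have VC dimension at most $1$. By uniform convergence, maximizing the empirical value over $O(\varepsilon^{-2})$ tasks solves multi-task RL.

For the game, draw a uniform secret $w\in\{0,1\}^k$. Against an opponent playing $b$, a player faces $M_v$, where $v$ is the shortest prefix of $w$ that is not a prefix of $b$. If $b=w$, take $v=w$.

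Playing $w$ always earns $1$. If neither player plays $w$, a player earns $1$ only when her common prefix with $w$ is strictly longer than her opponent's, so the returns sum to at most $1$. Hence, for expected gap $1/4$, a profile drawn from the output must contain $w$ with probability at least $1/2$.

After each episode, the algorithm knows a prefix of $w$, and the remaining bits are uniform. Each of the two words in the next episode matches at most one further bit in expectation, and the episode reveals at most one bit beyond the longer match. The known prefix thus grows by at most $3$ bits per episode in expectation. Counting the output as one further episode gives $3(n+1)\ge k/2$. $\blacksquare$
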